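# Evolution without Setbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolution a mutation can survive even though it lowers performance slightly. The known general constructions of evolution algorithms in the original Boolean model all use this freedom. We ask whether it is necessary, and show that the answer is a matter of computational complexity.

Assuming one-way functions and indistinguishability obfuscation, we construct a concept class that is evolvable over all distributions but is not monotonically evolvable. Every efficient evolution algorithm, whatever its representations, has a target, a distribution and a starting point from which it is unlikely to succeed without first falling an inverse polynomial amount below its initial performance.

We also show that some assumption is needed. Over every family of distributions, every evolvable class can be evolved by beneficial mutations alone, if the representations may depend on the accuracy and the mutator has an oracle in the polynomial hierarchy. With such representations, evolvability, monotonic evolvability and strictly monotonic evolvability therefore coincide if P = NP.

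## 1 Overview

Valiant [23] models evolution as a form of learning in which the only feedback is the empirical performance of a few variants of the current hypothesis. Feldman [8] proved that, over any family of distributions, this model is as powerful as learning by correlational statistical queries (CSQ). He went on to show that its power is unchanged by many variations in the definition [9]. The two features that stand apart are the loss function and *monotonicity*, the requirement that performance never fall below its initial value [11].

The second feature matters because the general simulation of a query algorithm depends on a slow decline. To recover from an arbitrary starting point it gives up all of its performance, in steps too small for selection to notice, and then starts again. Algorithms designed for particular classes do not behave in this way [23, 18, 16, 11]. Kanade, Valiant and Vaughan [16] reduced the decline to any prescribed inverse polynomial. They also showed that algorithms that improve in every generation are automatically resistant to drift in the target. Feldman [10] removed the decline altogether for a fixed distribution and the quadratic loss. He singled out the question of whether the same can be done independently of the distribution, and for other loss functions.

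We resolve this question for the original Boolean loss, up to complexity assumptions. There are two results.

First, assuming one-way functions and indistinguishability obfuscation, monotonic evolution is strictly weaker than evolution (Theorem 4). There is a class that is evolvable over all distributions on which every efficient algorithm with resource bound $q$ must, from some starting point, accept a setback of more than $q^{-9}$. So the inverse polynomial decline in [16] cannot be eliminated in general, or even made negligible.

Second, the obstacle is purely computational (Theorem 5). Given a $\Sigma_2^p$ oracle, a mutator can evolve every evolvable class, over any family of distributions, with an inverse polynomial gain in every generation. An unconditional proof of our separation would therefore prove P ≠ NP.

The separation concerns the Boolean loss and an unknown distribution, and the class is built for the purpose. It makes no claim about nonlinear losses or a single fixed distribution. In both results the representation class may depend on the accuracy $\epsilon$. This strengthens the first result and is a restriction on the second.

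Computational limits on evolution were studied by Kanade [15], who constructed a class that is not efficiently evolvable although there is no information-theoretic obstacle. Our class *is* efficiently evolvable, and what is hard is to evolve it without loss. Hubáček and Yogev [13] used obfuscation to show that local search on a given landscape is hard. Here the algorithm chooses its own landscape.

Several of our ingredients are borrowed. The hard distribution for disjunctions is Feldman's [11], with different parameters. The hidden levels resemble private linear broadcast encryption [3], and we analyze them by the punctured programs method [21]. The secret sharing is the inner product encoding of leakage-resilient cryptography [6], and a second moment argument similar to ours appears in work on the hardness of differential privacy [17]. The positive result builds on Feldman's device of running a query algorithm against answers computed from the current hypothesis [10, 11], which he combined with exponential weights in [12].

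Sections 4 and 5 prove the separation. Section 6 proves the positive result and does not depend on them. Proofs of the supporting lemmas are in the appendix.

## 2 The Computational Model of Evolution

### 2.1 Basic Definitions

Examples lie in $\mathcal X_n=\{0,1\}^{\ell}$, where $\ell$ is polynomial in $n$. A concept class $\mathcal C_n$ is a set of functions $f:\mathcal X_n\to\{-1,1\}$. A *representation* is a string of length $\mathrm{poly}(n,1/\epsilon)$ describing a randomized Boolean function that can be evaluated in polynomial time. We write $r(x)\in[-1,1]$ for its expected value at $x$. Its *performance* for the target $f$ and distribution $D$ is

$$\mathrm{Perf}_f(r,D)=\mathrm E_{x\sim D}[f(x)r(x)].$$

For a distribution $Y$ and a function $\psi$ we abbreviate $\mathrm E_{x\sim Y}[\psi(x)]$ to $Y(\psi)$. A quantity is *negligible*, written negl, if it is $n^{-\omega(1)}$.

### 2.2 Variation and Selection

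An evolution algorithm consists of nonempty representation classes $\mathcal R_{n,\epsilon}$ and a randomized *mutator*. Given $r\in\mathcal R_{n,\epsilon}$, the mutator outputs a set of candidates in $\mathcal R_{n,\epsilon}$ that includes $r$, a weight for each candidate, a tolerance $\mathrm{tol}$, and a sample size $s$. The number of candidates and $s$ are polynomially bounded, and the weights and the tolerance are at least inverse polynomial. The algorithm is *efficient* if the mutator runs in time $\mathrm{poly}(n,1/\epsilon)$.

Each candidate is scored by its empirical performance on its own independent sample of size $s$. (Footnote 2 of [16] allows either this convention or a shared sample. Our lower bound uses independence.) A candidate is *beneficial* if its score exceeds that of $r$ by at least $\mathrm{tol}$, and *neutral* if the two scores differ by less than $\mathrm{tol}$. The survivor is drawn, in proportion to the weights, from the beneficial candidates if there are any, and otherwise from the neutral ones. Repeating this gives a *run* $r_0,r_1,r_2,\ldots$.

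The algorithm *evolves* $\mathcal C$ over a family of distributions $\mathcal D$ if there is a polynomial $g=g(n,1/\epsilon)$ such that, for all $f\in\mathcal C_n$, $D\in\mathcal D_n$ and $r_0\in\mathcal R_{n,\epsilon}$, we have $\mathrm{Perf}_f(r_g,D)\ge1-\epsilon$ with probability at least $1-\epsilon$. A class is *evolvable* over $\mathcal D$ if an efficient algorithm evolves it.

### 2.3 Correlational Statistical Queries

A CSQ algorithm submits circuits $\phi:\mathcal X_n\to[-1,1]$ and receives arbitrary values within $\tau$ of $\mathrm E_D[f\phi]$. It *learns* $\mathcal C$ over $\mathcal D$ if its running time and $1/\tau$ are polynomial in $n$ and $1/\epsilon$ and if, for all $f$, $D$ and valid answers, it outputs a circuit of performance at least $1-\epsilon$ with probability at least $2/3$.

**Theorem 1 (Feldman [8])** *A concept class is evolvable over a family $\mathcal D$ if and only if it is CSQ learnable over $\mathcal D$.*

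## 3 Monotonicity and Setbacks

We drop $f$ and $D$ from the notation when they are clear.

**Definition 2 (Monotonic Evolution [9, 16])** *An algorithm that evolves $\mathcal C$ over $\mathcal D$ is* monotonic *if, for all $f$, $D$ and $r_0$, with probability at least $1-\epsilon$ every $i\le g$ has $\mathrm{Perf}(r_i)\ge\mathrm{Perf}(r_0)$. It is* strictly monotonic *if, with the same probability, every $1\le i\le g$ has $\mathrm{Perf}(r_{i-1})\ge1-\epsilon$ or $\mathrm{Perf}(r_i)\ge\mathrm{Perf}(r_{i-1})+1/\mathrm{poly}(n,1/\epsilon)$.*

Our lower bound rules out a much weaker property.

**Definition 3 (Setback)** *A run* succeeds within $q$ generations with setback $\beta$ *if there is an $i\le q$ such that $\mathrm{Perf}(r_i)\ge1-\epsilon$ and $\mathrm{Perf}(r_j)\ge\mathrm{Perf}(r_0)-\beta$ for all $j\le i$.*

A monotonic or strictly monotonic algorithm succeeds within $g$ generations with setback $0$, with probability at least $1-2\epsilon$. We can now state the two results.

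**Theorem 4** *Suppose that one-way functions and indistinguishability obfuscation exist, secure against polynomial-size circuits. Then there is a class $\mathcal C$ of polynomial-size circuits with the following properties.*

1. *$\mathcal C$ is evolvable over the family of all distributions.*
2. *Let $\mathcal E$ be any efficient evolution algorithm, run with $\epsilon=1/n$. Let $q=q(n)\ge n$ be any integer polynomial that bounds its number of candidates and its sample size. For all large $n$ there are $f\in\mathcal C_n$, a distribution $D$ and a representation $r_0$ from which $\mathcal E$ succeeds within $q$ generations with setback $q^{-9}$ with probability less than $1/2$.*

*In particular, $\mathcal C$ is neither monotonically nor strictly monotonically evolvable over all distributions.*

**Theorem 5** *If $\mathcal C$ is evolvable over a family $\mathcal D$, then it is evolved over $\mathcal D$ by an algorithm that is both monotonic and strictly monotonic, and whose mutator runs in polynomial time with a $\Sigma_2^p$ oracle. If P = NP, this algorithm is efficient.*

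## 4 Construction of the Concept Class

### 4.1 Overview of the Construction

The idea is that a monotonic algorithm can acquire information only by gaining performance, and performance is bounded. We build distributions $Y_0,Y_1,Y_2,\ldots$ such that $Y_t$ reveals a new secret $\omega_t$, although a single example from $Y_t$ looks like an example from $Y_{t-1}$. Passing from $Y_{t-1}$ to $Y_t$ then costs a representation nothing on average. On the other hand, a monotonic algorithm must offer a mutation that profits from $\omega_t$, because some target cannot be learned without that secret. After enough stages the accumulated profit exceeds the range of the performance.

The number of stages must be an arbitrary polynomial while the examples have fixed length, and this is the role of obfuscation. The class must also be learnable over *every* distribution. For this purpose examples carry certificates that they are well formed.

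### 4.2 Cryptographic Tools

All indistinguishability below is against polynomial-size circuits.

An *indistinguishability obfuscator* [1] is an efficient randomized algorithm $\mathrm{iO}$ that always maps a circuit to a circuit for the same function. Obfuscations of equivalent circuits of equal size are indistinguishable. A construction from well-studied assumptions is given in [14].

One-way functions yield *puncturable pseudorandom functions* $F_K$ with $n$-bit keys, domain $\{1,\ldots,2^n\}$, and any polynomial output length (see [21]). From $K$ and $t$ one can compute a key $K\{t\}$ that evaluates $F_K$ everywhere except at $t$. Given $K\{t\}$, the value $F_K(t)$ is indistinguishable from uniform.

The last tool is a standard combination of commitments and zero knowledge. Fix a polynomial-time relation among a *rule* $\rho$, a message and a witness, all of length $\mathrm{poly}(n)$. A message is *legal* for $\rho$ if it has a witness.

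**Lemma 6** *Under the assumptions of Theorem 4, one can efficiently generate from $\rho$ a public key $vk$ and a private key, and use the private key and a witness to certify any legal message. An efficient deterministic verifier, given $vk$, accepts these certificates. Moreover:*

1. *Except with negligible probability, $vk$ is* sound *for $\rho$: no illegal message has a certificate that is accepted under $vk$.*
2. *An efficient simulator, given neither $\rho$ nor witnesses, generates a public key and a private key with which it can certify any message. On legal messages the simulated public key and certificates are indistinguishable from real ones, even to a party that chooses $\rho$, the messages and the witnesses.*

### 4.3 Hiding a Disjunction

Assume that $n$ is large. Set $k=\lceil\log^2n\rceil$, $d=\lceil\sqrt{\log n}\rceil$ and $M=\sum_{i\le d}\binom ki$. Then $2^{-k}$ is negligible and $M\le\sqrt n$.

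For $S\subseteq[n]$ of size $k$ and $z\in\{0,1\}^n$, let $\mathrm{OR}_S(z)$ be $-1$ if $z_S=0$ and $1$ otherwise. With $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$, define

$$\theta_S(z)=1-\frac1M\sum_{I\subseteq S,\,|I|>d}\chi_I(z)=1+\frac1M\sum_{I\subseteq S,\,|I|\le d}\chi_I(z)-\frac{2^k}{M}\mathbb I(z_S=0).$$

If $z_S\ne0$ then $\theta_S(z)\in[0,2]$, and otherwise $\theta_S(z)=2-2^k/M<0$. For uniform $z$ we have $\mathrm E\,\theta_S=1$, and so $\mathrm E|\theta_S|=1+2/M-2^{2-k}$. Let

$$c=1/\mathrm E|\theta_S|\le1-1/M\le 1-1/\sqrt n, \tag{1}$$

and let $Q_S$ be the distribution with density $c|\theta_S|$ relative to uniform. It can be sampled efficiently, with negligible error, by first deciding whether $z_S=0$ and then using rejection sampling.

We attach to each $z$ a hint about $S$. Let $\mathbb F=GF(2^n)$. A *secret* $\omega$ is a bit string consisting of a *tag* $u\in GF(2^{6n})$, an element $\sigma\in\mathbb F$, and for each $i\in[n]$ vectors $p_i,p_i'\in\mathbb F^4$ and an element $y_i\in\mathbb F$. Its set $S(\omega)$ is the $k$-subset of $[n]$ whose index is $\sigma$, read as an integer, modulo $\binom nk$. Its *shares* are

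$$a_{i,0}=(p_i,\;y_i),\qquad a_{i,1}=(p_i',\;\sigma+y_i+p_i\cdot p_i').$$

For any $i$, the two shares $a_{i,0}$ and $a_{i,1}$ determine $\sigma$. The *hint* for $z$ is

$$e(\omega,z)=(u,a_{1,z_1},\ldots,a_{n,z_n}).$$

For fixed $z$ and uniform $\omega$, the hint is uniformly distributed. The next lemma says that the hints do not help a function that was chosen without knowledge of $\omega$. To such a function the disjunction looks like the constant $c$ under the uniform distribution.

**Lemma 7** *Let $h(z,e)$ be any function with values in $[-1,1]$. Let $\omega$ be uniform, $S=S(\omega)$ and $h_\omega(z)=h(z,e(\omega,z))$. Then*

$$\mathrm E_\omega\Big|\,\mathrm E_{z\sim Q_S}[\mathrm{OR}_S(z)h_\omega(z)]-c\,\mathrm E_{z\text{ uniform}}[h_\omega(z)]\,\Big|\le\mathrm{negl},$$

*with a bound that does not depend on $h$.*

### 4.4 The Concepts

A key $K$ defines secrets $\omega_j=F_K(j)$ and sets $S_j=S(\omega_j)$. Given also a second key $K'$, an element $\alpha\in GF(2^{6n})$, a *level* $t\in\{0,\ldots,2^n\}$ and a string $z$, define the circuit

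$$\mathrm{Prog}[K,K',\alpha,t,z](j)=\begin{cases}e(F_K(j),z)&\text{if }j\le t,\\ e(F_{K'}(j),z)\text{ with }\alpha z\text{ added to the tag}&\text{if }j>t.\end{cases}$$

Here $z$ is padded with zeros to an element of $GF(2^{6n})$. All these circuits, and their variants in Section 5.1, are padded to a common polynomial size.

Call $\alpha$ *good* if the tags in the second line are different whenever the strings $z$ are different, for every $j$ and every two choices of $K'$. Each choice of $j$, two keys and two distinct strings excludes one value of $\alpha$. A random $\alpha$ is therefore good with probability at least $1-2^{5n}/2^{6n}$.

A *rule* is a triple $\rho=(K,\alpha,t^*)$ with $t^*\ge1$. A message $(z,P)$ is *legal* for $\rho$ if $P$ is a possible output of $\mathrm{iO}(\mathrm{Prog}[K,K',\alpha,t,z])$ for some $K'$ and $t$ such that

$$t=t^*,\qquad\text{or}\qquad t<t^*\text{ and }z_{S_{t^*}}\neq0 .$$

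The witness consists of $K'$, $t$ and the coins of the obfuscator. We apply Lemma 6 to this relation. An example is a string $x=(vk,z,P,\pi)$ with fields of fixed polynomial length. It is *certified* if $\pi$ is accepted for $(z,P)$ under the key in its first field.

**Definition 8 (The Class $\mathcal C$)** *For every rule $\rho=(K,\alpha,t^*)$ with $\alpha$ good and every key $vk$ that is sound for $\rho$, the class $\mathcal C_n$ contains the following concept $f$. Let $V$ be the set of certified examples with first field $vk$. Then $f(x)=\mathrm{OR}_{S_{t^*}}(z)$ for $x\in V$, and $f(x)=1$ for $x\notin V$.*

### 4.5 Evolvability over All Distributions

Fix $f\in\mathcal C_n$ and any distribution $D$. Positive and negative examples can cancel in a correlational query. Inside $V$, however, the concept is a disjunction, and this is enough to detect every frequent value of a function of the example.

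**Lemma 9** *There is a CSQ procedure that is given $\eta>0$, a circuit deciding a set $B\subseteq\mathcal X_n$, and a circuit $W:\mathcal X_n\to\{0,1\}^m$, and outputs a list of values that $W$ takes on $B$. The list contains every $w$ for which $B\cap\{W=w\}$ is a subset of $V$ of probability at least $\eta$. The running time and inverse tolerance are polynomial in $n$, $1/\eta$ and the circuit sizes.*

**Lemma 10** *The class $\mathcal C$ is evolvable over the family of all distributions.*

**Proof:** By Theorem 1 it suffices to give a CSQ algorithm. We generate polynomially many hypotheses, one of which has error at most $\epsilon/4$. Querying each with tolerance $\epsilon/4$ and taking the best then gives performance at least $1-\epsilon$.

Let $\eta=\epsilon/(8n)$, $N=f^{-1}(-1)\subseteq V$, and $N_{i,b}=N\cap\{z_i=b\}$. We include the constant hypothesis $1$, so we may assume that $D(N)>2n\eta$. Apply Lemma 9 with $B$ the set of certified examples and $W$ the first field. The list contains $vk$. By trying every entry, we may assume that $V$ is known.

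Suppose first that for every $i$ there is a bit $b_i$ with $D(N_{i,1-b_i})<\eta$. Then all of $N$, apart from probability $n\eta$, has $z=b:=(b_1,\ldots,b_n)$. Hence $b_{S_{t^*}}=0$, and $b$ is on the list obtained with $B=V$ and $W=z$. The hypothesis that equals $-1$ exactly on $V\cap\{z=b\}$ has error at most $n\eta$.

Otherwise, for some $i$, both $N_{i,0}$ and $N_{i,1}$ have probability at least $\eta$. We try every $i$. For an index $j$, let $W_j(x)$ consist of the tag and the $i$th share in $P(j)$. Compute the lists $L_{j,0}$ and $L_{j,1}$ for $W_j$ on the sets $V\cap\{z_i=0\}$ and $V\cap\{z_i=1\}$. We claim that these lists have a tag in common if and only if $j\le t^*$.

By soundness, every example in $N$ has a witness of level $t^*$. If $j\le t^*$, then $W_j$ is constant on $N_{i,b}$, where it equals the tag and the share $a_{i,b}$ of $\omega_j$. This value is in $L_{j,b}$. If $j>t^*$, then every example in $V$ has a witness of level less than $j$. Since $\alpha$ is good, examples with different $z_i$ have different tags at $j$. This proves the claim.

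Binary search now finds $t^*$ in $O(n)$ steps. One pair of entries from $L_{t^*,0}$ and $L_{t^*,1}$ contains both shares $a_{i,0},a_{i,1}$ of $\omega_{t^*}$. That pair determines $S_{t^*}$, and hence $f$. ∎

## 5 Setbacks Are Unavoidable

We now prove the second part of Theorem 4. Fix $\mathcal E$ and $q$, let $\epsilon=1/n$, and set

$$\lambda=\frac1{20q^3},\quad L=\frac{3q^2}{\lambda},\quad\kappa=\frac{\lambda}{30L},\quad\gamma=\frac{\kappa}{100},\quad\xi=\frac{\kappa}{1000},\quad T=\Big\lceil\frac3\gamma\Big\rceil .$$

Since $\xi=\Theta(q^{-8})$, we have $\xi\ge q^{-9}$ for large $n$. Suppose, for a contradiction, that the following holds for infinitely many $n$, and consider only those $n$.

> (∗) For all $f\in\mathcal C_n$, all $D$ and all $r_0\in\mathcal R_{n,\epsilon}$, with probability at least $1/2$, $\mathcal E$ succeeds within $q$ generations with setback $\xi$.

An *estimate* of an expectation will mean an average of polynomially many samples that is within $\xi$ of it except with negligible probability.

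### 5.1 Three Experiments

Fix $t\in\{1,\ldots,T\}$. Each experiment begins by choosing $K$ and $\alpha$ uniformly. It then defines distributions $Y_0,\ldots,Y_t$ and $Z_t$ over examples.

**The simulated experiment.** The key $vk$ and all certificates come from the simulator. To draw from $Y_j$, choose $z$ and $K'$ uniformly, let $P=\mathrm{iO}(\mathrm{Prog}[K,K',\alpha,j,z])$, and output $(vk,z,P,\pi)$ with a fresh certificate $\pi$. The distribution $Z_t$ is the same as $Y_t$ except that $z\sim Q_{S_t}$. Here the definition of $Y_j$ does not depend on $t$, and we use it for all $j\le T$.

**The real experiment.** The key and the certificates are generated honestly for the rule $(K,\alpha,t)$. In $Y_j$ for $j<t$, the string $z$ is conditioned on $z_{S_t}\ne0$, so all messages are legal. Everything else is as above.

**The ideal experiment.** This is the simulated experiment with $\omega_t$ replaced by an independent uniform secret $\omega$, so that $S_t=S(\omega)$. Before obfuscation, a circuit of level $j\le t$ is replaced by one that contains only

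$$K\{t\},\quad K'\{t\},\quad\alpha,\quad t,\quad\min(j,t-1),\quad z,\quad\text{and a hint }e^*.$$

It outputs $e^*$ on input $t$ and agrees with the original circuit elsewhere. If $j<t$, the hint $e^*$ is uniform and fresh for each example. If $j=t$, then $e^*=e(\omega,z)$.

An *observer* is a randomized polynomial-size circuit with bounded output. It receives independent draws from $Y_0,\ldots,Y_t$, and draws from $Z_t$ labeled by $\mathrm{OR}_{S_t}(z)$.

**Lemma 11** *The expected outputs of an observer in the three experiments differ negligibly, uniformly over $t\le T$.*

In each experiment, consider the environment that with probability $1/2$ gives a labeled draw from $Z_t$, and otherwise gives a draw from $Y_{t-1}$ with label $1$. Performance in this environment is

$$\mu(\psi)=\tfrac12\,\mathrm E_{Z_t}[\mathrm{OR}_{S_t}(z)\psi(x)]+\tfrac12\,Y_{t-1}(\psi).$$

In the real experiment, except with negligible probability, $\alpha$ is good and $vk$ is sound. In that case $\mu(\psi)=\mathrm{Perf}_f(\psi,D)$ for a concept $f\in\mathcal C_n$ and $D=\frac12Z_t+\frac12Y_{t-1}$.

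The ideal experiment has two useful properties. Fix $K$, $\alpha$ and the simulator's keys. The distributions $Y_0,\ldots,Y_{t-1}$ do not depend on $\omega$. Circuits of levels $t-1$ and $t$ differ only in $e^*$, and $e(\omega,z)$ is uniform for each $z$. So every $\psi:\mathcal X_n\to[-1,1]$ chosen independently of $\omega$ satisfies

$$\mathrm E_\omega[Y_t(\psi)]=Y_{t-1}(\psi). \tag{2}$$

Next, let $h(z,e^*)$ be the expected value of $\psi$ on an example of level $t$ built from $z$ and $e^*$. Lemma 7 gives

$$\mathrm E_\omega\Big|\mu(\psi)-\tfrac12\big(c\,Y_t(\psi)+Y_{t-1}(\psi)\big)\Big|\le\mathrm{negl}. \tag{3}$$

### 5.2 Breeding a Starting Point

Fix any $r^{(0)}\in\mathcal R_{n,\epsilon}$. Stage $t$ computes $r^{(t)}$ from $r=r^{(t-1)}$ as follows.

1. For every multiple $v$ of $\lambda$ in $[-1,1]$, perform a *reference run* of $q$ generations from $r$. In each generation, call the mutator of $\mathcal E$. For each candidate $\psi$ other than the current representation, estimate $Y_{t-1}(\psi-r)$, and *discard* $\psi$ if the estimate is below $-\kappa$. The other candidates, including the current representation, are *retained*. Score each retained candidate by the average of $s$ independent $\pm1$ variables of mean $v$. Apply the usual selection rule to the retained candidates.
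2. Let $\mathcal L$ list all candidates, discarded or retained, from all these runs, with repetitions. Let $r^{(t)}$ be the member $\psi$ of $\mathcal L$ with the largest estimate of $Y_t(\psi-r)$.

The list $\mathcal L$ contains $r$ and has at most $L$ entries. Every $r^{(t)}$ lies in $\mathcal R_{n,\epsilon}$. An observer can carry out stages $1,\ldots,t$, and up to the construction of $\mathcal L$ in stage $t$ it uses only $Y_0,\ldots,Y_{t-1}$. Define the *gain* of stage $t$ as

$$G_t=\max_{\psi\in\mathcal L}Y_t(\psi-r)\ge0 .$$

### 5.3 Every Stage Gains

The next lemma is where the absence of setbacks is used. If no gain is available, then every candidate either has nearly the performance of $r$ or is clearly worse. A run that avoids the candidates of the second kind follows a reference run, and so never makes use of $\omega$.

**Lemma 12** *For all large $n$ satisfying (∗) and all $t\le T$, we have $\mathrm E[G_t]>2\gamma$ in the ideal experiment.*

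**Proof:** Let $r=r^{(t-1)}$. Let the *true run* $r_0=r,r_1,\ldots,r_q$ be a run of $\mathcal E$ in the environment $\mu$. Consider an observer that generates this run and estimates each $\mu(r_i)$ and each $\mu(r_j-r)$. It accepts if, for some $i$, the estimate of $\mu(r_i)$ is at least $1-\epsilon-\xi$ and the estimates of $\mu(r_j-r)$ are at least $-2\xi$ for all $j\le i$.

By (∗), the observer accepts with probability at least $1/2-\mathrm{negl}$ in the real experiment. By Lemma 11 the same is true in the ideal experiment. There, with probability at least $1/2-\mathrm{negl}$,

$$\text{for some }i\le q,\quad\mu(r_i)\ge1-\epsilon-2\xi\quad\text{and}\quad\mu(r_j-r)\ge-3\xi\ \text{ for all }j\le i. \tag{4}$$

From now on we work in the ideal experiment. We assume $\mathrm E[G_t]\le2\gamma$ and show that (4) has probability at most $0.3$.

The representation $r$ and the reference runs are independent of $\omega$. For $\psi\in\mathcal L$ put

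$$\delta(\psi)=Y_t(\psi-r),\qquad\bar\delta(\psi)=Y_{t-1}(\psi-r),\qquad\Delta(\psi)=\tfrac12\big(c\,\delta(\psi)+\bar\delta(\psi)\big).$$

By (2), $\bar\delta=\mathrm E_\omega\delta$. Except with negligible probability, every retained candidate has $\bar\delta\ge-\kappa-\xi$ and every discarded candidate has $\bar\delta<-\kappa+\xi$. (The current representation of a reference run is $r$ or was retained earlier.) Consider three further events.

(a) *Every $\psi\in\mathcal L$ has $|\mu(\psi)-\frac12(cY_t(\psi)+Y_{t-1}(\psi))|\le\xi$.* By (3), Markov's inequality and a union bound, this fails with negligible probability. It implies that $|\mu(\psi-r)-\Delta(\psi)|\le2\xi$.

(b) *$G_t\le\kappa/5$.* Since $\kappa/5=20\gamma$, this fails with probability at most $0.1$.

(c) *Every retained $\psi$ has $|\Delta(\psi)|\le\lambda$.* For such a $\psi$,

$$\mathrm E_\omega|\Delta(\psi)|\le\mathrm E_\omega|\delta(\psi)|=2\,\mathrm E_\omega[\max(\delta(\psi),0)]-\bar\delta(\psi)\le2\,\mathrm E_\omega[G_t]+\kappa+\xi .$$

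The expected sum of $|\Delta(\psi)|$ over retained candidates is thus at most $L(4\gamma+\kappa+\xi)+\mathrm{negl}\le3L\kappa=\lambda/10$. So (c) fails with probability at most $0.1$.

Let $v$ be the multiple of $\lambda$ nearest to $\mu(r)$. When all of these events hold, (1) and the choice of parameters give

$$\mu(\psi)\le\tfrac{1+c}2+\xi<1-\epsilon-2\xi\qquad\text{for every }\psi\in\mathcal L, \tag{5}$$

$$\mu(\psi-r)\le\tfrac12\big(\tfrac\kappa5-\kappa+\xi\big)+2\xi<-3\xi\qquad\text{for every discarded }\psi, \tag{6}$$

$$|\mu(\psi)-v|\le3\lambda\qquad\text{for every retained }\psi. \tag{7}$$

Now condition on the keys, $\alpha$, $r$ and $\omega$, which determine $\mu$ and $v$. We couple the true run with the reference run for $v$. The coupling preserves the conditional law of each, so it does not affect any of the probabilities above.

As long as the two runs have made the same choices, give them the same output of the mutator. For each retained candidate $\psi$, couple its two scores optimally. Its true score is an average of $s\le q$ independent $\pm1$ variables of mean $\mu(\psi)$. The two scores therefore differ with probability at most $q|\mu(\psi)-v|/2$. Give each candidate an exponential clock whose rate is its weight, the same clock in both runs. Select the beneficial candidate with the earliest clock or, if there is none, the neutral candidate with the earliest clock. This implements the selection rule.

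Suppose that the scores of all retained candidates agree and that the true run selects a retained candidate. Then the reference run selects it too, because removing candidates that did not win does not change the winner.

There are at most $q^2$ candidates along a run. So with probability at least $1-q^2\cdot3q\lambda/2=0.925$, no retained candidate satisfying (7) receives two different scores while the runs are together. Assume this and the events above.

Then either the true run follows the reference run for all $q$ generations, or it follows it until it selects a discarded candidate. In the first case (4) fails by (5). In the second case, (5) shows that no generation up to that point can serve as $i$ in (4), and (6) shows that no later one can. Hence (4) has probability at most $0.1+0.1+0.075+\mathrm{negl}<0.3$, a contradiction. ∎

### 5.4 Proof of the Separation

**Proof of Theorem 4:** The first part is Lemma 10. For the second, assume (∗) and carry out all $T$ stages in the simulated experiment. Fix $t\le T$.

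An observer can compute $G_t$ to within $\xi$. By Lemmas 11 and 12, $\mathrm E[G_t]\ge2\gamma-2\xi-\mathrm{negl}$ in the simulated experiment. The choice of $r^{(t)}$ loses at most a further $2\xi$, so

$$\mathrm E\big[Y_t(r^{(t)})-Y_t(r^{(t-1)})\big]\ge2\gamma-4\xi-\mathrm{negl}.$$

In the ideal experiment $r^{(t-1)}$ is independent of $\omega$, so by (2) the expectation of $Y_t(r^{(t-1)})-Y_{t-1}(r^{(t-1)})$ is zero. This is the expected output of an observer that evaluates $r^{(t-1)}$ on one draw from each of the two distributions and subtracts. By Lemma 11, the same expectation is negligible in the simulated experiment.

Adding the two statements gives

$$\mathrm E[Y_t(r^{(t)})]\ge\mathrm E[Y_{t-1}(r^{(t-1)})]+\gamma$$

for all $t\le T$ and large $n$. Therefore $\mathrm E[Y_T(r^{(T)})]\ge-1+T\gamma\ge2$. This is impossible, since representations take values in $[-1,1]$. ∎

## 6 Evolving by Beneficial Mutations Alone

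### 6.1 Overview of the Reduction

Performance is a linear function on the cube $[-1,1]^{\mathcal X}$. We confine the representations to a smooth convex body that fills most of the cube. The normal to this body at the current representation is a signed measure $\nu$, which the mutator can evaluate without knowing $f$ or $D$. If no small step along the boundary helps, then the true correlations are nearly proportional to those of $\nu$. But then a CSQ algorithm can be run on $\nu$ in place of the target, and its output supplies a step that helps.

The notation of this section is independent of Sections 4 and 5. Assume $\epsilon\le1/2$. By Theorem 1 there is a CSQ algorithm $\mathcal A$ for $\mathcal C$ over $\mathcal D$ that reaches performance $1-\epsilon/4$. We may assume that its tolerance $\tau\le\epsilon$ is a power of two and that it halts in polynomial time whatever answers it receives. Let $\Phi$ consist of its possible queries and outputs, together with their negations. Write $\mu(\phi)=\mathrm E_D[f\phi]$, and set

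$$b=\frac{16(\ell+1)}\epsilon,\qquad\zeta=\frac\tau{16},\qquad\delta=\frac\zeta{8b},\qquad\xi=\frac{\delta\zeta}4 .$$

### 6.2 Construction of the Evolutionary Algorithm

For $r:\mathcal X_n\to\mathbb R$ define

$$\Psi(r)=\frac1b\ln\sum_{x\in\mathcal X_n,\ y=\pm1}e^{b\,y\,r(x)} .$$

Let $\nu_r(\phi)=\mathrm E[y\phi(x)]$, where $(x,y)$ has probability proportional to $e^{b\,y\,r(x)}$. Clearly $\Psi(r)\ge\|r\|_\infty$, and $\Psi$ is $1$-Lipschitz in that norm. The difference $\Psi(r)-\nu_r(r)$ is the entropy of $(x,y)$ divided by $b$. This fact and Hoeffding's lemma give, respectively,

$$\Psi(r)-\frac{\epsilon}{16}\le\nu_r(r)\le\Psi(r),\qquad\Psi(r+r')\le\Psi(r)+\nu_r(r')+\frac b2\|r'\|_\infty^2 . \tag{8}$$

A *combination* $a$ is a finite list of members of $\Phi$ with nonnegative coefficients. Let $r_a$ be the corresponding weighted sum and $|a|$ the sum of the coefficients. Define

$$\mathrm{cost}(a)=\Psi(r_a)+\zeta|a| .$$

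Let $m$ be the least power of two that is at least $2(\ell+2)/(\zeta\xi)^2$. The class $\mathcal R_{n,\epsilon}$ consists of the combinations of cost at most $1$ that have at most $m$ terms, each with coefficient $1/(\zeta m)$. It contains the empty combination. Each member has polynomial size and satisfies $\|r_a\|_\infty\le1$. It represents the randomized Boolean function with mean $r_a$, which is evaluated without an oracle.

**Lemma 13** *Given a combination $a$ with $\|r_a\|_\infty\le2$, the following can be done in deterministic polynomial time with a $\Sigma_2^p$ oracle.*

1. *Compute $\mathrm{cost}(a)$, and $\nu_{r_a}(\phi)$ for a given $\phi\in\Phi$, to any inverse polynomial accuracy.*
2. *If $\mathrm{cost}(a)\le1-2\xi$, find $\tilde a\in\mathcal R_{n,\epsilon}$ with $\|r_{\tilde a}-r_a\|_\infty\le\xi$.*

On input $a$, with $r=r_a$ and $\nu=\nu_r$, the mutator proceeds as follows.

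1. For each multiple $\lambda'$ of $\tau/4$ in $[-1,1]$, run $\mathcal A$. Answer each query $\phi$ with $\lambda'$ times an approximation of $\nu(\phi)$ to within $\tau/4$. Collect all queries and outputs, and their negations.
2. For each collected $\phi$ and each multiple $\eta$ of $\zeta$ in $[-2,2]$, form the combination $a'=(1+\delta\eta)a+\delta\phi$. Compute its cost to within $\xi$. If the result is at most $1-3\xi$, apply the second part of Lemma 13 to $a'$ and make the result a candidate.
3. Add $a$ and the empty combination to the candidates.

### 6.3 Existence of a Beneficial Mutation

**Lemma 14** *Let $\Gamma=15\xi=\Theta(\epsilon\tau^2/\ell)$. For all $f\in\mathcal C_n$, $D\in\mathcal D_n$ and $a\in\mathcal R_{n,\epsilon}$ with $\mu(r_a)<1-\epsilon$, with probability at least $2/3$ some candidate has performance at least $\mu(r_a)+\Gamma$.*

**Proof:** If $\mu(r)\le-1/2$, the empty combination suffices. So assume that $|\mu(r)|\le1-\epsilon$. Let $w=\nu(r)+\zeta|a|$. The combination $a'$ of step 2 has $\|r_{a'}-r\|_\infty\le3\delta$. By (8) and the choice of $\delta$,

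$$\mathrm{cost}(a')\le\mathrm{cost}(a)+\delta\big(\eta w+\nu(\phi)+2\zeta\big),\qquad\mu(r_{a'}-r)=\delta\big(\eta\mu(r)+\mu(\phi)\big). \tag{9}$$

Call $a$ *interior* if $\mathrm{cost}(a)\le1-\epsilon/8$, and in that case set $\lambda=0$. Otherwise (8) gives $1-\epsilon/4\le w\le1$, and we set $\lambda=\mu(r)/w$. In both cases $|\lambda|\le1-3\epsilon/4$.

We claim that with probability at least $2/3$ some collected $\phi$ satisfies

$$\mu(\phi)-\lambda\nu(\phi)\ge\tau/2. \tag{10}$$

Consider the run of $\mathcal A$ for the $\lambda'$ nearest to $\lambda$. Its answers are within $\tau/2$ of $\lambda\nu(\phi)$. Compare it with the run, on the same coins, in which each answer that is invalid for $\mu$ is replaced by a valid one. With probability at least $2/3$ the latter run outputs an $h$ with $\mu(h)\ge1-\epsilon/4$. If some answer was replaced, then the first such query or its negation satisfies (10). If none was, then $h$ is collected, and $\mu(h)-\lambda\nu(h)\ge\epsilon/2\ge\tau/2$. This proves the claim.

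Take $\phi$ as in (10). If $a$ is interior, choose $\eta=0$. By (9), performance rises by at least $\delta\tau/2$, and $\mathrm{cost}(a')\le1-\epsilon/8+2\delta\le1-\delta\zeta$.

If $a$ is not interior, then as $\eta$ ranges over its grid, $\eta w+\nu(\phi)$ passes from at most $-3/4$ to at least $3/4$ in steps of at most $\zeta$. Choose $\eta$ so that this quantity lies in $[-4\zeta,-3\zeta]$. By (9), $\mathrm{cost}(a')\le1-\delta\zeta$ and

$$\mu(r_{a'}-r)=\delta\Big(\lambda\big(\eta w+\nu(\phi)\big)+\mu(\phi)-\lambda\nu(\phi)\Big)\ge\delta\Big(\frac\tau2-4\zeta\Big)=4\delta\zeta .$$

In both cases $a'$ has cost at most $1-4\xi$ and gains at least $16\xi$. It passes the test in step 2, and the resulting candidate gains at least $15\xi$. ∎

**Proof of Theorem 5:** We choose the selection parameters much as in Lemma 5 of [16]. Let $g=\lceil16/\Gamma\rceil$. Repeat step 1 of the mutator $O(\log(g/\epsilon))$ times, so that Lemma 14 fails with probability at most $\epsilon/(3g)$. Use tolerance $\Gamma/2$. Take the sample size large enough that all scores in a generation are accurate to within $\Gamma/8$, except with probability $\epsilon/(3g)$. Give the current representation weight $1-\epsilon/(3g)$ and divide the remaining weight equally. A neutral candidate other than the current one is then selected with probability at most $\epsilon/(3g)$.

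With probability at least $1-\epsilon$, none of these three failures occurs in $g$ generations. A candidate that gains $\Gamma$ is then always beneficial, and every beneficial candidate gains at least $\Gamma/4$. So in each generation either the performance rises by at least $\Gamma/4$, or it is already at least $1-\epsilon$ and the representation does not change. The algorithm thus reaches performance $1-\epsilon$ within $g$ generations and satisfies both parts of Definition 2. If P = NP, then $\Sigma_2^p=\mathrm P$ and the oracle can be removed. ∎

As in Theorem 8 of [16], this algorithm resists drift, and here the distribution may drift along with the target. Suppose that the pair $(f,D)$ moves within $\mathcal C_n\times\mathcal D_n$ so that the performance of each representation changes by at most $\Gamma/8$ per generation. In any $g$ consecutive generations without a failure, performance below $1-\epsilon$ rises by at least $\Gamma/8$ per step, and higher performance falls by at most $\Gamma/8$. At each time after the first $g$ generations, the performance is therefore at least $1-2\epsilon$ with probability at least $1-\epsilon$.

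# A Additional Proofs

## A.1 Proof of Lemma 6

We use two published results. First, one-way functions give a commitment scheme that is computationally hiding and, for all but a negligible fraction of its public random strings, perfectly binding [19].

Second, obfuscation and one-way functions give non-interactive zero-knowledge proofs for NP with a common random string [2]. For all but a negligible fraction of the strings, no false statement has an accepted proof. By the transformation of [7], zero knowledge holds for polynomially many adaptively chosen statements. The simulator generates the string together with a trapdoor, and then proves each statement independently from that trapdoor.

Let $vk$ consist of the two public strings and a commitment to $\rho$. The private key is the opening. A certificate for a message is a proof that the commitment opens to a rule for which the message is legal. The first property follows from binding and soundness.

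The simulator commits to zeros and simulates the common string and the proofs. To pass from real to simulated certificates, first simulate the string and the proofs. This is undetectable because all the statements are true. The opening is now unused, so by hiding we may replace the committed value with zeros. ∎

## A.2 Proof of Lemma 7

Write $\hat h_\omega(I)=\mathrm E_z[h_\omega(z)\chi_I(z)]$. Since $\mathrm{OR}_S\cdot|\theta_S|=\theta_S$, the quantity inside the absolute value equals

$$-\frac cM\sum_{I\subseteq S,\,|I|>d}\hat h_\omega(I).$$

We first show that the second moments of these coefficients hardly depend on $\sigma$.

Given $\sigma$, the pairs $(a_{i,0},a_{i,1})$ are independent. Relative to the uniform distribution, a pair $((p,y),(p',y'))$ has density

$$|\mathbb F|\cdot\mathbb I(y+y'+p\cdot p'=\sigma)=\sum_\chi\chi(y+y'+\sigma)\,\chi(p\cdot p'),$$

where $\chi$ ranges over the additive characters of $\mathbb F$. For nontrivial $\chi$, the matrix $(\chi(p\cdot p'))$ is a Hadamard matrix of order $|\mathbb F|^4$. Hence $|\mathrm E[A(p)B(p')\chi(p\cdot p')]|\le|\mathbb F|^{-2}$ for all $A,B$ bounded by $1$ (Lindsey's lemma, see [4]). Summing over $\chi$, we find that making the two shares independent changes $\mathrm E[A(a_{i,0})B(a_{i,1})]$ by at most $2^{-n}$, for all $A,B$ bounded by $1$.

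Fix $z$ and $z'$, and make the $n$ pairs independent one at a time. If $z_i=z_i'$, the product $h_\omega(z)h_\omega(z')$ involves only one share of pair $i$, and that share is uniform in either case. If $z_i\ne z_i'$, the product has the form $A(a_{i,0})B(a_{i,1})$ once everything else is fixed. So its expectation changes by at most $n2^{-n}$ in all.

Let $w_I$ be the expectation of $\hat h_\omega(I)^2$ when all $2n$ shares are independent and uniform. Then $\sum_Iw_I\le1$ by Parseval's identity. Multiplying the product by $\chi_I(z)\chi_I(z')$ and averaging over $z$ and $z'$ gives

$$\mathrm E[\hat h_\omega(I)^2\mid\sigma]\le w_I+n2^{-n}.$$

The set $S$ is determined by $\sigma$ and takes each value with probability at most $2/\binom nk$. Thus $\Pr[I\subseteq S]\le2(k/n)^{|I|}$. By the Cauchy–Schwarz inequality, for each $j$,

$$\mathrm E\sum_{I\subseteq S,\,|I|=j}|\hat h_\omega(I)|\le\sqrt{\binom kj\Big(2\Big(\frac kn\Big)^j+\binom kjn2^{-n}\Big)}\le\sqrt2\Big(\frac{k^2}n\Big)^{j/2}+2^k\sqrt{n2^{-n}} .$$

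The sum over $d<j\le k$ is $n^{-\Omega(\sqrt{\log n})}$. ∎

## A.3 Proof of Lemma 9

Write $\mu(\phi)=\mathrm E_D[f\phi]$, $S=S_{t^*}$ and $\eta'=\eta/(2n+1)$. Let $w$ be as in the statement and let $E=B\cap\{W=w\}$. On $V$ we have $f(x)\big(2\sum_{i\in S}z_i-1\big)\ge1$. Therefore

$$\eta\le D(E)\le2\sum_{i\in S}\mu(z_i\mathbb I_E)-\mu(\mathbb I_E),$$

and some $\phi\in\{1,z_1,\ldots,z_n\}$ has $|\mu(\phi\,\mathbb I_E)|\ge\eta'$.

We recover $w$ by hashing and reading its bits, as in algorithms for frequent items [5]. Take a prime $p\ge4m/\eta'$ of polynomial magnitude. For $y\in\mathbb Z_p$, let $H_y(w)=\sum_jw_jy^{j-1}\bmod p$. Two distinct strings collide for at most an $\eta'/4$ fraction of the $y$. So for some $y$, the event that $W\ne w$ and $H_y(W)=H_y(w)$ has probability at most $\eta'/4$ under $D$.

For all $y,y'\in\mathbb Z_p$, all $\phi\in\{1,z_1,\ldots,z_n\}$ and all $j\le m$, query

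$$\phi\cdot\mathbb I_B\cdot\mathbb I(H_y(W)=y')\cdot(-1)^{W_j}$$

with tolerance $\eta'/4$. For the right $y$, $y'$ and $\phi$, the $j$th answer is within $\eta'/2$ of $(-1)^{w_j}\mu(\phi\,\mathbb I_E)$. The signs of these $m$ answers therefore spell $w$ or its complement. List both strings for every $y$, $y'$ and $\phi$.

Finally, for each listed $w'$ and each $\phi$, query $\phi\cdot\mathbb I_B\cdot\mathbb I(W=w')$ with the same tolerance. Keep $w'$ only if some answer has absolute value at least $\eta'/2$. This keeps $w$ and removes every value that $W$ does not take on $B$. ∎

## A.4 Proof of Lemma 11

The observer receives polynomially many draws, and each experiment can be sampled efficiently with negligible error. Security is against circuits, so we may hardwire the worst $t$ for each $n$. This gives uniformity in $t$.

In the real experiment all messages are legal and their witnesses are known. By Lemma 6 we may replace the key and the certificates with simulated ones. We then drop the conditioning on $z_{S_t}\ne0$, which changes each draw by at most $2^{-k}$ in total variation. The result is the simulated experiment.

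From there we reach the ideal experiment in three steps.

1. One draw at a time, replace the circuit by the one described in the ideal experiment, but with $e^*$ equal to the original circuit's value at $t$. The two circuits are equivalent and have the same size, so their obfuscations are indistinguishable.
2. The experiment now uses $K$ only through $K\{t\}$ and $F_K(t)$. By the security of puncturing, we may replace $F_K(t)$ by a uniform $\omega$.
3. A draw of level less than $t$ uses its own key $K'$ only through $K'\{t\}$ and $F_{K'}(t)$. One draw at a time, replace $F_{K'}(t)$ by a uniform secret. The hint $e^*$ is then uniform, and adding $\alpha z$ to its tag leaves it uniform.

This is the ideal experiment. ∎

## A.5 Proof of Lemma 13

Stockmeyer [22] showed that any #P function can be approximated to within a factor $1+1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Consider the sums

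$$\sum_{x,y}e^{b\,y\,r_a(x)}\qquad\text{and}\qquad\sum_{x,y}\big(2+y\phi(x)\big)e^{b\,y\,r_a(x)} .$$

Their terms lie between $e^{-2b}$ and $3e^{2b}$. After scaling, they can be rounded to efficiently computable integers of polynomial length with exponentially small relative error. So Stockmeyer's theorem applies to both sums. The first determines $\Psi(r_a)$, and their ratio is $2+\nu_{r_a}(\phi)$. This proves the first part.

The second part uses Maurey's sampling argument [20]. We have $\zeta|a|\le1$. Make $m$ independent trials. In each, choose a term of $a$ with probability $\zeta$ times its coefficient, and choose nothing with the remaining probability. Let $\tilde a$ consist of the chosen terms, each with coefficient $1/(\zeta m)$. Then $r_{\tilde a}(x)$ has mean $r_a(x)$, and $\zeta|\tilde a|$ has mean $\zeta|a|$. By Hoeffding's inequality and a union bound, the conditions

$$\|r_{\tilde a}-r_a\|_\infty\le\xi\qquad\text{and}\qquad\zeta|\tilde a|\le\zeta|a|+\xi$$

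fail with probability at most $2^{\ell+1}e^{-m\zeta^2\xi^2/2}+e^{-2m\xi^2}<1$. So some $\tilde a$ satisfies both. It has $\mathrm{cost}(\tilde a)\le\mathrm{cost}(a)+2\xi\le1$, and hence lies in $\mathcal R_{n,\epsilon}$. Checking the two conditions is in coNP, so a $\Sigma_2^p$ oracle finds such an $\tilde a$ by prefix search. ∎
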